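\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Exact Updates in Constraint Propagation:\\
New Time and Space Bounds for Path Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For binary constraints on $n$ variables with domains of size $d$, the standard time bound for achieving path consistency has been $O(n^3d^3)$ since the eighties, and the algorithms that attain it are usually called optimal. We give a randomized, always correct algorithm with expected running time $n^3d^3/2^{\Omega(\sqrt{\log d})}$. The same bound covers the total cost of maintaining path consistency while pairs are deleted from the constraints one by one. For this on-line problem we prove that the exponent of $d$ can be lowered by a constant, allowing bounded error and a logarithmic factor, if and only if the online matrix-vector conjecture is false. A second, deterministic, algorithm takes time $O(n^3d^3)$ on a word RAM and needs only $O(n^2d^2)$ bits.

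Both algorithms implement a single generic algorithm, which also yields the corresponding results for singleton arc consistency. The main tool is a reduction of fully dynamic set intersection to Boolean online matrix-vector multiplication.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A constraint propagation algorithm removes values, or pairs of values, that a local test shows to be useless, until the test removes nothing more. Consider a constraint satisfaction problem (CSP) with $n$ variables, $e$ binary constraints and domains of at most $d$ elements. The test behind path consistency \cite{Mon} asks whether an allowed pair of values has a \emph{support} at every third variable, that is, a value compatible with both.

The {\tt PC-2} algorithm of Mackworth \cite{Mac} takes time $O(n^3d^5)$, see \cite{MF}. Mohr and Henderson \cite{MH}, with a correction by Han and Lee \cite{HL}, brought this down to $O(n^3d^3)$. Later work reduced the space to $O(n^3d^2)$, or to $O(n^2d^2)$ at the price of time $O(n^3d^4)$; see \cite{BRYZ,CJ}. For singleton arc consistency there is a similar choice between time $O(end^3)$ with space $O(end^2)$, and time $O(end^4)$ with space $O(n^2d^2)$ \cite{BD}. We know of no published improvement of either time bound by more than logarithmic factors. Fast matrix multiplication does not apply directly, since the removals can form a chain of length $\Omega(n^2d^2)$ in which each depends on the previous one \cite{Ber}.

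Apt \cite{Apt} derived {\tt PC-2} and related algorithms from one iteration algorithm, in which an \emph{update function} decides what has to be reconsidered after each step. He mentioned the \emph{exact} update function, which returns precisely the functions that have become applicable, and set it aside as too expensive. He used commutativity to obtain cheap substitutes for it, and ended with the question whether such considerations can improve the existing algorithms.

Here we return to the exact update function and show that it is the one that leads to improvements. We prove the following.

\begin{itemize}
\item Path consistency can be achieved in expected time $n^3d^3/2^{\Omega(\sqrt{\log d})}$, and singleton arc consistency in expected time $end^3/2^{\Omega(\sqrt{\log d})}$. These bounds also hold \emph{on-line}, that is, for the total cost of restoring consistency after each of a sequence of deletions from the constraints.
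\item For the on-line problems, $d^3$ can be replaced by $d^{3-\varepsilon}\log(nd)$ for some $\varepsilon>0$, with bounded error, if and only if the online matrix-vector (OMv) conjecture of Henzinger, Krinninger, Nanongkai and Saranurak \cite{HKNS} is false.
\item On a word RAM the classical time bounds $O(n^3d^3)$ and $O(end^3)$ can be met deterministically with $O(n^2d^2)$ bits of working space. No supports need to be stored.
\end{itemize}

The first two results rest on a theorem of independent interest. Suppose that $N$ subsets of an $N$-element set undergo insertions and deletions, and that we are asked at various moments whether two of them intersect. Over $N^2$ or more operations this can be done in expected amortized time $N/2^{\Omega(\sqrt{\log N})}$, and a polynomial saving is possible exactly when the OMv conjecture fails.

The work closest to ours is that of Larsen and Williams \cite{LW}, who solved OMv itself in time $N^3/2^{\Omega(\sqrt{\log N})}$. Our subroutine for listing the entries of a submatrix is a version of their algorithm. Hu and Polak \cite{HP} and Liu \cite{Liu} proved other problems equivalent to OMv, and from Liu we take the idea of packing greedily by sampling and then listing the sparse remainder. The natural way to cope with deletions would be to count supports. However, whether counting reduces to Boolean OMv is left open in \cite{HP}. The main new step, in Section~\ref{sec:one}, is a way to do without counting.

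\subsection{Example}

First, let us see why commutativity alone stops at $n^3d^3$. For each pair $(a,b)$ of a constraint $C_{x,y}$ take the function that removes this one pair if it lacks a support. Start with full constraints, choose further variables $z,u$ and a value $c$, and delete all pairs $(b,\cdot)$ from $C_{y,u}$ and all pairs $(b',c)$ with $b'\ne b$ from $C_{y,z}$. Now $(a,b)$ can be removed from $C_{x,y}$, and only afterwards can $(a,c)$ be removed from $C_{x,z}$. So the two functions do not commute, whatever $z$ and $c$ are. An update function that discards only commuting functions thus returns $\Omega(nd)$ functions after each removal, and there can be $\Omega(n^2d^2)$ removals.

Next, consider the sets $M_j=\{1,\dots,j\}$ and a set $V=\{1,\dots,N\}$ from which $1,2,3,\dots$ are deleted in turn. Think of $M_j\cap V$ as the supports of the $j$-th pair. After $j$ deletions $M_j\cap V$ is empty and $M_{j+1}\cap V$ is not. A Boolean matrix-vector product computed just one step earlier reports both as non-empty, so it is already useless.

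In this example, though, the sets that are about to become empty have all their remaining elements in one short interval, which is cheap to scan. If their elements were widely spread, then a few deletions could empty only a few of them. We shall see that the endangered sets can always be divided efficiently into these two kinds.

\subsection{Plan of the Paper}

In Section~\ref{sec:gen} we introduce composition systems and a generic algorithm for solving them. Sections \ref{sec:list}--\ref{sec:int} deal with set intersection. In Section~\ref{sec:fast} we use it to obtain a fast implementation of the generic algorithm, and in Section~\ref{sec:small}, which can be read right after Section~\ref{sec:gen}, we give an implementation in linear space. In Section~\ref{sec:csp} we instantiate both to specific notions of local consistency. The equivalence with OMv is proved in Section~\ref{sec:omv}. One proof is deferred to the Appendix.

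Throughout, $[N]=\{1,\dots,N\}$ and logarithms are binary. We use the usual word RAM, with words of logarithmic length and access to random words. In all on-line problems below the correct answers are determined by the inputs received so far. So in the analysis we may regard the sequence of inputs as fixed in advance.

\section{A Generic Algorithm}\label{sec:gen}

For binary relations $Y,Z$ we write $Y^T$ for the transpose and $Y\cdot Z$ for the composition. We call $b$ a \emph{support} of $(a,c)$ if $(a,b)\in Y$ and $(b,c)\in Z$. Thus $Y\cdot Z$ consists of the pairs that have a support.

\begin{definition}
A \emph{composition system} over $[d]$ consists of
\begin{itemize}
\item $k$ relation symbols, each with an \emph{initial value} contained in $[d]\times[d]$,
\item $m$ \emph{inclusions} $X\subseteq Y\cdot Z$, where each of $X,Y,Z$ is a symbol or a transposed symbol, and the symbols of $Y$ and $Z$ differ.
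\end{itemize}
Every symbol is required to occur in some inclusion. A \emph{solution} assigns to each symbol a subset of its initial value so that all inclusions hold.
\end{definition}

The componentwise union of solutions is a solution, so there is a greatest one. To \emph{maintain} a system means first to compute its greatest solution and then to serve a sequence of distinct \emph{requests}. A request deletes one pair from the initial value of one symbol. The pairs that thereby leave the greatest solution must be output before the next request arrives.

An \emph{atom} is a symbol together with a pair. Given current values of the symbols, each pair in $X-Y\cdot Z$, for an inclusion $X\subseteq Y\cdot Z$, determines an atom of the symbol of $X$. We call such atoms \emph{violated}.

\medskip\noindent{\sc Exact Update Algorithm} ({\tt EU})
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\> give each symbol its initial value;\\
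\> $G:=$ the set of violated atoms;\\
\> {\bf while} $G\neq\emptyset$ {\bf do}\\
\>\> choose $\alpha\in G$; \ $G:=G-\{\alpha\}$;\\
\>\> remove the pair of $\alpha$ from the value of its symbol;\\
\>\> {\bf for} each inclusion $X\subseteq Y\cdot Z$ with this symbol on the right {\bf do}\\
\>\>\> $L:=$ the set of pairs that have just left $Y\cdot Z$;\\
\>\>\> add to $G$ the atoms determined by $L\cap X$\\
\>\> {\bf od}\\
\> {\bf od}
\end{tabbing}
To serve a request for an atom that is still present, we put the atom into $G$ and resume the loop. This is the generic iteration algorithm of \cite{Apt}, with one function for each atom and with the exact update function.

\begin{lemma}[{\tt EU}]\label{lem:eu}
The {\tt EU} algorithm maintains the system. It removes each atom at most once.
\end{lemma}

\begin{proof}
There are two invariants. First, the current values contain the greatest solution, and no atom of $G$ belongs to that solution. This is preserved because composition is monotonic, so that a violated atom belongs to no solution contained in the current values. A request only shrinks the greatest solution and excludes the requested atom from it.

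Second, every violated or requested atom that is still present lies in $G$. Indeed, an atom becomes violated only when its pair leaves a right-hand side. Hence, when $G$ is empty, the current values form a solution, which must be the greatest one. Finally, only atoms that are present are added to $G$.
\end{proof}

It remains to compute the sets $L$ efficiently.

\section{Listing Algorithms}\label{sec:list}

In the \emph{OMv problem} we receive a Boolean $N\times N$ matrix $M$ and then $N$ Boolean vectors $v$, one at a time. Each Boolean product $Mv$ must be output before the next vector arrives. The \emph{OMv conjecture} \cite{HKNS} states that for no $\varepsilon>0$ can this be done in total time $O(N^{3-\varepsilon})$ with error probability at most $1/3$. We shall use OMv only through the following notion.

\begin{definition}
An \emph{$(R,\kappa)$-lister} is a deterministic algorithm that receives $M\subseteq[N]\times[N]$ and then answers on-line queries $(U,V)$, where $U,V\subseteq[N]$, by listing $M\cap(U\times V)$. For $q$ queries with $o$ listed pairs in total it takes time
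\[
O\bigl(N^{2.5}+qN^2/R+R^\kappa o\bigr).
\]
We call the first term the \emph{set-up cost}, and \emph{charge} to a single query $N^2/R$ plus $R^\kappa$ per listed pair.
\end{definition}

\begin{lemma}[Listing]\label{lem:list}
In each of the following cases there is an integer $\kappa\ge1$ such that an $(R,\kappa)$-lister exists for all large powers of two $N$ and all powers of two $R$ with $\log N\le R\le\rho$. The implied constants do not depend on $R$.
\begin{enumerate}
\item $\rho=2^{\delta\sqrt{\log N}}$, for a suitable constant $\delta>0$.
\item $\rho=N^{\varepsilon/2}$, provided we may call an error-free subroutine that solves OMv in time $O(N^{3-\varepsilon})$, where $0<\varepsilon\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) See the Appendix.

(ii) Let $\kappa=\lceil1/\varepsilon\rceil$ and let $b$ be the least power of two with $b\ge R^{1/\varepsilon}$. Then $b\le2\sqrt N$. Cut $M$ into $b\times b$ blocks and run the subroutine on each block, restarting it after every $b$ vectors. Given $(U,V)$, multiply each block by the corresponding part of the characteristic vector of $V$. For $q$ queries this costs
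\[
O\bigl((N/b)^2(q/b+1)\,b^{3-\varepsilon}\bigr)=O\bigl(qN^2/R+N^{2.5}\bigr).
\]
Whenever a product has a $1$ in a row from $U$, scan that row of the block. The scan costs $O(b)=O(R^\kappa)$ and yields at least one pair.
\end{proof}

In Sections \ref{sec:one}--\ref{sec:fast} we treat both cases together. By padding we assume that $N=h^{32}$, where $h$ is a sufficiently large power of two. Let $s$ be the largest power of two with
\[
s^{(4\kappa+5)(\kappa+1)}\le\min(\rho,h).
\]
So $s=2^{\Omega(\sqrt{\log N})}$ in case (i), and $s=N^{\Omega(1)}$ in case (ii). Put
\[
\lambda=N/h^2,\qquad Q=s^{4\kappa+4},\qquad R_1=s^4,\qquad R_2=Qs .
\]
Then listers exist for $R_1$ and for $R_2$, and
\begin{equation}\label{eq:par}
R_1^{\kappa+1}=Q,\qquad Q\le R_2^{\kappa+1}\le h .
\end{equation}

To draw a \emph{sample}, cut $[N]$ into $N/h$ intervals of length $h$ and choose one element from each, uniformly and independently. Every sample will be drawn afresh for some set $W$ that is already determined. The sample is \emph{fair} if the number of its elements in $W$ differs from $|W|/h$ by less than $\lambda$. This number is a sum of $N/h$ independent $0/1$ variables and has mean $|W|/h$. So, by Hoeffding's inequality,
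\begin{equation}\label{eq:fair}
\Pr[\text{the sample is not fair}]\le2\exp(-2N/h^3).
\end{equation}

\section{One Shrinking Set}\label{sec:one}

Fix sets $M_1,\dots,M_N\subseteq[N]$, which we view as the rows of a relation $M$, and suppose that an $R_1$-lister and an $R_2$-lister for $M$ have been set up. A further set $V\subseteq[N]$ undergoes at most $N/s$ deletions. Between the deletions we receive \emph{tests} $(j,X)$. Here $X\subseteq[N]$ has at most $\lambda$ elements, and membership in $X$ can be checked in constant time. We call the elements of $(M_j\cap V)-X$ \emph{useful}. The test asks whether a useful element exists.

\begin{lemma}[Shrinking Set]\label{lem:one}
There is a randomized algorithm that answers all tests correctly. If all its samples are fair, then the deletions and $t$ tests take time $O(N^2/s^2+tN/s)$, including the charges for the lister queries. In any case they take time $(t+1)N^{O(1)}$.
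\end{lemma}

\begin{proof}
Divide the deletions into \emph{slots} of length $N/Q$ and into \emph{phases} of length $N/s^3$. Each phase consists of whole slots. There are $O(Q/s)$ slots and $O(s^2)$ phases. At every moment each row $j$ is \emph{rich}, \emph{guarded}, \emph{confined} or \emph{listed}. Initially all rows are rich.

\smallskip\noindent\emph{At the start of each slot} we perform three steps.
\begin{itemize}
\item[1.] For each rich row $j$ draw a sample for $M_j\cap V$. Let $U$ be the set of those rich rows for which fewer than $4N/(hQ)$ sampled elements lie in $M_j\cap V$. They cease to be rich. If $U=\emptyset$, skip the next two steps.
\item[2.] Put $\mu=\lceil2\lambda s|U|/N\rceil$. Give each element of $[N]$ the \emph{load} $0$, and let $H$ denote the current set of elements of load $\mu$. Consider the rows $j\in U$ in turn, and draw a sample for $(M_j\cap V)-H$. If it contains at least $2\lambda$ elements of this set, then make $2\lambda$ of them the \emph{guards} of $j$, increase their loads by one, and declare $j$ guarded. Otherwise declare $j$ confined.
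\item[3.] With the final set $H$, query the $R_2$-lister with the confined rows of $U$ and with $V-H$. For each of these rows store the list $(M_j\cap V)-H$ and a pointer to a list of this set $H$.
\end{itemize}
No load exceeds $\mu$ and the total load is at most $2\lambda|U|$. Hence
\begin{equation}\label{eq:H}
|H|\le2\lambda|U|/\mu\le N/s .
\end{equation}

\noindent\emph{At the start of each phase}, after the above steps, we query the $R_1$-lister with all rows that are not rich and with $V$. Each of these rows $j$ stores the list $M_j\cap V$ and becomes listed.

\smallskip\noindent\emph{A test} $(j,X)$ is answered by searching for a useful element as follows.
\begin{itemize}
\item If $j$ is listed, scan its list.
\item If $j$ is confined, scan its list and its set $H$.
\item If $j$ is rich, draw a sample for the set of useful elements and scan it. If this fails, scan $[N]$.
\item If $j$ is guarded, scan its guards. If this fails, we say that $j$ \emph{falls}. In that case compute $M_j\cap V$ by scanning $[N]$, make $j$ listed with this list, and scan the list.
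\end{itemize}
Since $V$ only shrinks, a negative answer is given only after a superset of the current $M_j\cap V$ has been scanned. So all answers are correct. The crude time bound is clear. Assume from now on that all samples are fair.

\smallskip\noindent\emph{Sizes.} By (\ref{eq:par}) we have $\lambda\le N/(hQ)$. So a row that stays rich in Step 1 has $|M_j\cap V|>3N/Q$. A row that ceases to be rich has $|M_j\cap V|<5N/Q$, then and ever after. A row that becomes confined has $|(M_j\cap V)-H|<3\lambda h=3N/h$ at its turn, and also for the final $H$, because $H$ only grows in Step 2.

\smallskip\noindent\emph{Cost of the slots and phases.} Steps 1 and 2 cost $O(N^2/h)$. Step 3 is charged at most $N^2/R_2+3R_2^\kappa N^2/h$. By (\ref{eq:par}) a slot therefore costs $O(N^2/R_2)$, and all slots cost $O(N^2/s^2)$. The query of a phase is charged at most $N^2/R_1+5R_1^\kappa N^2/Q=6N^2/s^4$, so all phases cost $O(N^2/s^2)$ as well.

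\smallskip\noindent\emph{Cost of the tests.} When a rich row is tested, it has more than $3N/Q-N/Q-\lambda\ge N/Q$ useful elements. The sample then contains more than $N/(hQ)-\lambda\ge0$ of them, so $[N]$ is not scanned. Together with (\ref{eq:H}) and the above sizes, this shows that a test costs $O(N/s)$ unless its row falls.

It remains to count the falls, each of which costs $O(N)$. Consider the set $U$ of one slot. A row of $U$ falls at most once, and only in the phase that contains this slot. When it falls, at least $\lambda$ of its $2\lambda$ guards have been deleted from $V$, since $|X|\le\lambda$. The phase has at most $N/s^3$ deletions, and each deleted element guards at most $\mu$ rows of $U$. So the number of rows of $U$ that fall is at most
\[
\frac{\mu N}{\lambda s^3}\le\frac{2|U|}{s^2}+h^2 .
\]
The sets $U$ of different slots are disjoint, and there are $O(h)$ slots. Hence there are $O(N/s^2+h^3)=O(N/s^2)$ falls, at a total cost of $O(N^2/s^2)$.
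\end{proof}

\section{A Set Intersection Algorithm}\label{sec:int}

In the \emph{set intersection problem} we are given $S_1,\dots,S_N\subseteq[N]$ and an on-line sequence of operations. An \emph{update} inserts an element into one set or deletes an element from it. A \emph{question} $(i,j)$ asks whether $S_i\cap S_j\ne\emptyset$. To pass from Lemma~\ref{lem:one} to this problem we use the familiar device of periodic rebuilding.

\begin{theorem}[Set Intersection]\label{thm:int}
In either case of Lemma~\ref{lem:list}, any $t$ operations can be served without error in expected time $O((t+N^2)N/s)$. In particular, expected time $(t+N^2)N/2^{\Omega(\sqrt{\log N})}$ suffices unconditionally.
\end{theorem}

\begin{proof}
Divide the operations into \emph{epochs} of length $N^2/h^5$. At the start of an epoch copy each $S_j$ to $M_j$, set up the two listers for $M$, and compute all numbers $|M_i\cap M_j|$ by Strassen's algorithm \cite{Str}. This takes time $O(N^{2.81})=O(N^3/h^6)$. Summed over the epochs, it is $O((t+N^2)N/h)$.

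Let $u_i$ be the number of updates of $S_i$ in the current epoch. Let $X_i$ be the set of elements involved in them, kept both as a list and as a bit vector. Outside $X_i$ the sets $S_i$ and $M_i$ agree.

Call $i$ \emph{active} if $u_i\ge\lambda$. At most $N/h^3$ indices are active. We keep a counter $|S_i\cap S_j|$ for all active $i,j$. When $i$ becomes active, its counters are computed in time $O(N^2/h^3)$, which is $O(N/h)$ for each of its $\lambda$ updates. A later update changes $O(N/h^3)$ counters.

Call $i$ \emph{busy} if $u_i\ge N/s$. Whenever $u_i$ reaches a positive multiple of $N/s$, we start for $i$ a new instance of the algorithm of Lemma~\ref{lem:one}, with $V_i:=S_i$, and an empty list $B_i$. They replace the previous ones. All instances share the two listers. From then on, an element deleted from $S_i$ is also deleted from $V_i$ if it is there, and an element inserted into $S_i$ is appended to $B_i$. Thus
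\[
V_i\subseteq S_i\subseteq V_i\cup B_i,\qquad |B_i|\le N/s .
\]
The term $O(N^2/s^2)$ of Lemma~\ref{lem:one} amounts to $O(N/s)$ for each of the $N/s$ updates of $S_i$ that preceded the start of the instance.

Consider now a question $(i,j)$. If both indices are active, we consult the counter. Otherwise we may assume that $j$ is not active, so that $|X_j|<\lambda$.

\emph{Case 1: $i$ is not busy.} We obtain $|S_i\cap S_j|$ from $|M_i\cap M_j|$ by inspecting the $O(N/s)$ elements of $X_i\cup X_j$.

\emph{Case 2: $i$ is busy.} Every element of $(M_j\cap V_i)-X_j$ lies in $S_i\cap S_j$, and every other element of $S_i\cap S_j$ lies in $B_i\cup X_j$. So we make the test $(j,X_j)$ and scan $B_i\cup X_j$.

If all samples of an epoch are fair, this gives the required bound for that epoch. In every case the running time of an epoch and its number of samples are $N^{O(1)}$. So by (\ref{eq:fair}) the unfair samples add $o(1)$ to its expected cost.
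\end{proof}

\begin{corollary}[Least Element]\label{cor:min}
If the questions ask for the least element of $S_i\cap S_j$, when there is one, then $t$ operations take expected time $O((t+N^2)N/\sqrt s)$.
\end{corollary}

\begin{proof}
Cut $[N]$ into $\Theta(\sqrt s)$ equal intervals $I$. For each $I$ apply Theorem~\ref{thm:int} to the sets $S_i\cap I$. To answer a question, find the first interval in which the two sets meet and scan it.
\end{proof}

\section{A Fast Implementation of the Generic Algorithm}\label{sec:fast}

We now have to notice, without being asked, when a pair loses its last support. As in the {\tt AC-6} algorithm of Bessi\`ere \cite{Bes}, each pair watches one support. We choose it according to a random order, so that it seldom changes.

\begin{lemma}[Composition]\label{lem:comp}
Let $Y,Z\subseteq[d]\times[d]$ undergo a fixed sequence of deletions of single pairs, presented on-line. We can compute $Y\cdot Z$, and list after each deletion the pairs that leave it, in total expected time $O(d^3\log d/\sqrt s)$. Here $s$ is taken for some $N=\Theta(d)$.
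\end{lemma}

\begin{proof}
Rename the middle elements $b$ by a uniformly random permutation. Apply Corollary~\ref{cor:min} to the $2d$ sets $\{b\mid(a,b)\in Y\}$ and $\{b\mid(b,c)\in Z\}$. For each pair $(a,c)$ ask for its least support $b$. If there is one, enter $(a,c)$ into two doubly linked lists, one attached to the pair $(a,b)$ of $Y$ and one to the pair $(b,c)$ of $Z$.

When a pair is deleted from $Y$ or $Z$, update the corresponding set and go through the list of that pair. For each $(a,c)$ in it, unlink both entries and ask again for the least support. Enter $(a,c)$ into the new lists, or report it if no support is left.

The supports of $(a,c)$ are lost in an order $b_1,\dots,b_r$ that does not depend on the permutation; supports that are never lost are placed last. The loss of $b_i$ causes a question only if $b_i$ is the least of $b_i,\dots,b_r$ after the renaming. This has probability $1/(r-i+1)$. So the expected number of operations is $O(d^2\log d)$. Once the permutation is fixed, so is the sequence of operations, and Corollary~\ref{cor:min} gives the bound.
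\end{proof}

\begin{theorem}[Fast {\tt EU}]\label{thm:fast}
Consider composition systems over $[d]$ with $m$ inclusions.
\begin{enumerate}
\item For an absolute constant $\gamma>0$, they can be maintained without error in total expected time $O(md^3/2^{\gamma\sqrt{\log d}})$.
\item If the OMv conjecture is false, then for some $\varepsilon'>0$ they can be maintained in total time $O(md^{3-\varepsilon'}\log(md))$ with error probability at most $1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run the {\tt EU} algorithm, with one instance of Lemma~\ref{lem:comp} for each inclusion. These instances provide the initially violated atoms and the sets $L$. Keep $G$ as a stack with membership bits, fill it initially in a fixed order, visit the inclusions in a fixed order, and sort each $L$ by the original names before using it. Then the sequence of removals does not depend on the random choices, so Lemma~\ref{lem:comp} applies.

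For one inclusion the sets $L$ are disjoint. Hence the work outside the instances is $O(md^2\log d)$, and the total expected time is $O(md^3\log d/\sqrt s)$. Case (i) of Lemma~\ref{lem:list} now yields (i).

Case (ii) of that lemma yields expected time $T=O(md^{3-\varepsilon'})$ with an error-free OMv subroutine. Stop this ideal execution after $10T$ steps, which fails with probability at most $1/10$. Now replace each run of the subroutine by the majority vote of $O(\log(md))$ independent runs of the assumed bounded-error algorithm. For fixed outcomes of all other random choices, the ideal execution makes at most $10T$ runs, on fixed inputs. With probability at least $9/10$ all votes on these inputs are correct. In that case the actual execution coincides with the ideal one, by induction on the steps.
\end{proof}

\section{An Implementation in Linear Space}\label{sec:small}

The sets $L$ can also be computed with no memory of earlier searches. When a support is lost, we look for another one \emph{next to it}, in both directions at once. Interleaving two searches in order to pay only for the shorter one is an idea known from Even and Shiloach \cite{ES}. In contrast to the resumed searches of \cite{BRYZ} and the circular searches of Gent \cite{Gen}, no position has to be remembered.

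\begin{lemma}[Nearest Support]\label{lem:near}
Remove elements of a set $W\subseteq[d]$ one by one, in any order. For each removed $b$ that leaves the set non-empty, let $\Delta(b)$ be the distance from $b$ to the nearest element that remains at that moment. Then $\sum_b\Delta(b)\le2d(1+\ln d)$.
\end{lemma}

\begin{proof}
Let $r\in[d]$. Any two elements with $\Delta\ge r$ are at distance at least $r$, because one of them is still present when the other is removed. So there are at most $\lceil d/r\rceil\le2d/r$ such elements. Now sum over $r$.
\end{proof}

\begin{theorem}[Small {\tt EU}]\label{thm:small}
Consider a composition system over $[d]$ with $k$ symbols and $m$ inclusions. Suppose that the inclusions with a given symbol on the right can be enumerated from the read-only input in constant time each. Then the system can be maintained deterministically in total time $O(md^3)$, with $O(kd^2)$ bits and $O(1)$ words of working space.
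\end{theorem}

\begin{proof}
Let $w\ge\log d$ be the word length. Store the relations in a packed bit array, once by rows and once by columns. Store $G$ as a bit vector together with a stack of the indices of its non-zero words. This fits in the stated space, and an atom can be added to $G$ or taken from it in constant time. The initially violated atoms are found directly, in time $O(md^3)$.

Fix an inclusion $X\subseteq Y\cdot Z$ and suppose that $(a,b)$ has just left $Y$; the case of $Z$ is symmetric. The pairs that lose a support are the pairs $(a,c)$ with $(b,c)\in Z$. We find them in time $O(d)$. For each of them we intersect row $a$ of $Y$ with column $c$ of $Z$, taking $w$ positions at a time. We start at $b$ and move outwards, alternately to the left and to the right, until a support is found or both ends have been reached. In the latter case $(a,c)$ belongs to $L$, and it is processed at once.

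Apply Lemma~\ref{lem:near} to the set of supports of $(a,c)$. A successful search after the loss of $b$ costs $O(1+\Delta(b)/w)$. There is at most one unsuccessful search, and it costs $O(d)$. So all searches for $(a,c)$ cost $O(d+(d\log d)/w)=O(d)$. As there are $d^2$ pairs and at most $2d^2$ removals from $Y$ and $Z$, the inclusion costs $O(d^3)$.
\end{proof}

If the positions must be checked one at a time, the same proof gives $O(md^3\log d)$ checks.

\section{From Composition Systems to Constraint Satisfaction Problems}\label{sec:csp}

Consider a CSP with $n$ variables, domains $D_x\subseteq[d]$, where $d\ge2$, and $e$ binary constraints. We assume that each pair of variables carries at most one constraint and that each variable occurs in some constraint, so that $n\le2e$. The constraints are given as bit matrices, along with the list of constraints of each variable. We write $C_{y,x}$ for $C_{x,y}^T$. To \emph{maintain} a local consistency notion means to achieve it, and then to restore it after each of a sequence of deletions of distinct pairs from the constraints, reporting the changes. Below, $\gamma$ is the constant of Theorem~\ref{thm:fast}.

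\subsection{Path Consistency}

Let $n\ge3$, and give the constraint $D_x\times D_y$ to each pair of variables that has none. The CSP is \emph{path consistent} if
\[
C_{x,z}\subseteq C_{x,y}\cdot C_{y,z}
\]
for all distinct $x,y,z$. To achieve path consistency is to find the largest subsets of the constraints with this property. This is a composition system with $k=\binom n2$ and $m=O(n^3)$. So Theorems \ref{thm:fast}(i) and \ref{thm:small} yield the following result.

\begin{theorem}[Path Consistency]\label{thm:pc}
Path consistency can be achieved and maintained
\begin{enumerate}
\item without error in total expected time $O(n^3d^3/2^{\gamma\sqrt{\log d}})$,
\item deterministically in total time $O(n^3d^3)$, with $O(n^2d^2)$ bits of working space.
\end{enumerate}
\end{theorem}

\subsection{Singleton Arc Consistency}

A family of subdomains $E_x\subseteq D_x$ is \emph{arc consistent} if for each constraint $C_{x,y}$, in either direction, every $a\in E_x$ has some $b\in E_y$ with $(a,b)\in C_{x,y}$. A family $(D'_x)$ is \emph{singleton arc consistent} if for every $x$ and $a\in D'_x$ there is an arc consistent family of non-empty sets $E_y\subseteq D'_y$ with $E_x=\{a\}$. To achieve either notion is to find the largest such family. Its members may be empty.

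\begin{theorem}[Singleton Arc Consistency]\label{thm:sac}
Singleton arc consistency can be achieved and maintained
\begin{enumerate}
\item without error in total expected time $O(end^3/2^{\gamma\sqrt{\log d}})$,
\item deterministically in total time $O(end^3)$, with $O(n^2d^2)$ bits of working space.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a symbol for each constraint, a symbol $F$ with initial value $[d]\times[d]$, and a symbol $S_{x,y}$ for each ordered pair of variables. The initial value of $S_{x,x}$ is the identity on $D_x$, and that of $S_{x,y}$ is $D_x\times D_y$ for $x\ne y$. The inclusions are
\[
S_{x,z}\subseteq S_{x,y}\cdot C_{y,z},\qquad
S_{x,x}\subseteq S_{x,y}\cdot F,\qquad
S_{x,y}\subseteq S_{x,y}\cdot S_{y,y}.
\]
The first is taken for all $x$ and both directions of all constraints, and the other two for all $x\neq y$. So $k=O(n^2)$ and $m=O(en)$.

In the greatest solution put $D'_x=\{a\mid(a,a)\in S_{x,x}\}$. For $a\in D'_x$ consider the sets $E_y=\{b\mid(a,b)\in S_{x,y}\}$. We have $E_x=\{a\}$. By the three inclusions, in their order, these sets are arc consistent, non-empty, and contained in the sets $D'_y$. So $(D'_x)$ is singleton arc consistent.

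Conversely, take any singleton arc consistent family. For each of its values $a$ of a variable $x$, let row $a$ of $S_{x,y}$ be the set $E_y$ from the definition. Leave all other rows empty, and give the remaining symbols their initial values. This is a solution. Hence $(D'_x)$ is the largest such family, and Theorems \ref{thm:fast}(i) and \ref{thm:small} apply.
\end{proof}

\subsection{Repeated Arc Consistency}

A single run of an arc consistency algorithm may have to read $\Omega(ed^2)$ entries. During search, however, arc consistency is achieved many times for the same constraints. A \emph{call} supplies subdomains and asks for the largest arc consistent family contained in them.

\begin{theorem}[Repeated Arc Consistency]\label{thm:ac}
For fixed constraints, $d$ successive calls can be answered on-line and without error in expected time $O(ed^2/2^{\gamma\sqrt{\log d}})$ per call on average, preprocessing included.
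\end{theorem}

\begin{proof}
Take symbols $A_x$ with initial values $[d]\times D_x$, and the $2e$ inclusions $A_x\subseteq A_y\cdot C_{y,x}$. They say precisely that for each $t$ the $t$-th rows form an arc consistent family. For the $t$-th call, request the deletion of $(t,a)$ from $A_x$ for all values $a\in D_x$ that were not supplied, and read off the $t$-th rows. Now apply Theorem~\ref{thm:fast}(i).
\end{proof}

\section{The Exponent of the Domain Size}\label{sec:omv}

We now determine when the above savings can be made polynomial.

\begin{theorem}[Equivalence]\label{thm:eq}
The following statements are equivalent. In (ii)--(v) we mean ``for some $\varepsilon>0$, by an on-line algorithm with error probability at most $1/3$''.
\begin{enumerate}
\item The OMv conjecture is false.
\item $N^2$ operations of the set intersection problem can be served in time $O(N^{3-\varepsilon})$.
\item Path consistency can be maintained in total time $O(n^3d^{3-\varepsilon}\log(nd))$.
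\item Singleton arc consistency can be maintained in total time $O(end^{3-\varepsilon}\log(nd))$.
\item $d$ calls of arc consistency can be answered in total time $O(ed^{3-\varepsilon}\log(nd))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Theorem~\ref{thm:fast}(ii), applied to the three systems of Section~\ref{sec:csp}, gives (iii)--(v). Theorem~\ref{thm:int} gives (ii), by the same majority argument.

For the converse implications, consider an OMv instance $M,v_1,\dots,v_d$ of dimension $d$. We identify vectors with subsets of $[d]$.

Assume (ii) and take $N=2d$. Store the rows of $M$ and the current vector as sets. Each vector requires at most $d$ updates and $d$ questions, so $N^2$ operations suffice.

Assume (v) and take the single constraint $C_{z,y}=M$. The call with subdomain $v_t$ for $y$ and $[d]$ for $z$ returns $Mv_t$ for $z$.

For (iii) and (iv) take three variables with domain $[d]$, the constraint $C_{z,y}=M$, and full constraints $C_{x,y}$ and $C_{x,z}$. In round $t$ reduce row $t$ of $C_{x,y}$ to $v_t$. On three variables, the largest path consistent constraints consist of the pairs that extend to a solution of the CSP. So row $t$ of $C_{x,z}$ becomes $Mv_t$, and (iii) implies (i).

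For (iv), suppose that round $t$ supplies a second vector $u_t$, and reduce row $t$ of $C_{x,z}$ to $u_t$ as well. On three variables a value survives singleton arc consistency exactly when it extends to a solution, since fixing it leaves only one binary constraint. So the value $t$ of $x$ survives exactly when $u_t^TMv_t=1$. Thus $d$ such bits can be computed on-line in time $O(d^{3-\varepsilon}\log d)$. By the reduction of OMv to this vector-matrix-vector problem in \cite{HKNS} (see also \cite[Theorem 2.1]{LW}), such an algorithm refutes the OMv conjecture.
\end{proof}

We take no position on the conjecture, some of whose hinted variants were recently refuted by Alman and Vassilevska Williams \cite{AV}. If it holds, then the exponent of $d$ in our on-line bounds is optimal. If it fails, then any algorithm that refutes it can be inserted into Lemma~\ref{lem:list}(ii), and it lowers this exponent, also for achieving path consistency just once.

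\section{Conclusions}

We showed that the exact update function of a generic propagation algorithm can be computed in two ways, each of which improves on the classical algorithms. The table summarizes the resulting bounds, up to constant factors. Here $K=2^{\gamma\sqrt{\log d}}$.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Notion & Classical algorithms & Fast {\tt EU} & Small {\tt EU}\\
 & (time; space) & (expected time) & (time; space)\\
\hline\hline
path consistency & $n^3d^3$; \ $n^3d^2$ & $n^3d^3/K$ & $n^3d^3$; \ $n^2d^2$ bits\\
 & $n^3d^4$; \ $n^2d^2$ & & \\
\hline
singleton arc & $end^3$; \ $end^2$ & $end^3/K$ & $end^3$; \ $n^2d^2$ bits\\
consistency & $end^4$; \ $n^2d^2$ & & \\
\hline
\end{tabular}
\end{center}

The implementation in linear space is simple. The fast one is of theoretical interest only: it uses fast matrix multiplication, its constants are large, and we bound its space only by its time. We do not know whether it can be made deterministic, or whether both improvements can be had at once. Finally, the conditional lower bounds in Theorem~\ref{thm:eq} concern the on-line problems. We have not shown that a polynomially faster algorithm for achieving path consistency once would refute the OMv conjecture.

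\section*{Appendix}

The following proof adapts the covering method of Larsen and Williams \cite{LW}. The test for open blocks is the polynomial method of Abboud, Williams and Yu \cite{AWY}, made deterministic by small-bias sets as in Chan and Williams \cite{CW}. We use two published results.

\begin{itemize}
\item (Small-bias sets \cite{AGHP}.) Given $B$ and $\eta>0$, one can construct in time $(B/\eta)^{O(1)}$ a non-empty multiset $E\subseteq\{0,1\}^B$ such that $|\sum_{f\in E}(-1)^{\langle f,y\rangle}|\le\eta|E|$ for every non-zero $y\in\{0,1\}^B$.
\item (Rectangular multiplication \cite{Cop}; see also \cite{Wil}.) There is an integer $C\ge1$ such that a $p\times\lfloor p^{0.1}\rfloor$ matrix and a $\lfloor p^{0.1}\rfloor\times p$ matrix of $O(\log p)$-bit integers can be multiplied in time $O(p^2\log^Cp)$.
\end{itemize}

\begin{proof}[Proof of the Listing Lemma \ref{lem:list}(i)]
Put $g=R^C$, $B=g^2R$ and $\kappa=2C+2$, so that $BR=R^\kappa$. The lister stores some of its earlier queries, $(U_1,V_1),\dots,(U_r,V_r)$, where $r\le B$. A cell of $[N]\times[N]$ is \emph{covered} if it lies in some $U_t\times V_t$. We keep a bit matrix of the covered cells and a list $\Lambda$ of the covered cells that belong to $M$.

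We also keep vectors $a_i,b_j\in\{0,1\}^B$, where $a_i[t]=1$ iff $t\le r$ and $i\in U_t$, and $b_j[t]=1$ iff $t\le r$ and $j\in V_t$. So $(i,j)$ is uncovered iff $a_i$ and $b_j$ have no common $1$.

Cut $[N]$ into intervals of length $g$. Given a query $(U,V)$, call a product $I\times J$ of two intervals an \emph{open block} if $(I\cap U)\times(J\cap V)$ contains an uncovered cell.

\smallskip\noindent\emph{Finding the open blocks.} During set-up construct $E$ for $\eta=1/(4g^2)$. Consider
\[
\sigma(I,J)=\sum_{i\in I\cap U}\ \sum_{j\in J\cap V}\ \sum_{f\in E}\ \prod_{t\in[B]}\bigl(1-2f[t]\,a_i[t]\,b_j[t]\bigr).
\]
The product equals $(-1)^{\langle f,y\rangle}$, where $y$ is the coordinatewise product of $a_i$ and $b_j$. So each uncovered cell contributes $|E|$, while all covered cells together contribute at most $|E|/4$ in absolute value. Hence $I\times J$ is open iff $\sigma(I,J)>|E|/2$.

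Let $\ell$ be least with $2^\ell>2g^2|E|$. Then $\ell=O(\log R)$. As $|\sigma(I,J)|\le g^2|E|$, it suffices to know $\sigma(I,J)$ modulo $2^\ell$. For $P\subseteq[B]$ write $y[P]=\prod_{t\in P}y[t]$. Expanding the product gives
\[
\sigma(I,J)\equiv\sum_{|P|<\ell}
\Bigl((-2)^{|P|}\sum_{f\in E}f[P]\sum_{i\in I\cap U}a_i[P]\Bigr)
\Bigl(\sum_{j\in J\cap V}b_j[P]\Bigr)\pmod{2^\ell}.
\]
There are at most $(B+1)^\ell=2^{O(\log^2R)}$ sets $P$. For a small enough constant $\delta$ and large $N$ this is at most $N^{0.05}\le(N/g)^{0.1}$. So the right-hand sides, for all $I$ and $J$, form one rectangular matrix product. Its factors have $O(\log N)$-bit entries and can be written down in time $N^{1.05+o(1)}$. Since $R\ge\log N$, the product takes time $O((N/g)^2\log^CN)=O(N^2/R)$.

\smallskip\noindent\emph{Answering the query.} We obtain the covered part of $M\cap(U\times V)$ by scanning $\Lambda$, and the uncovered part by scanning the open blocks. Call the query \emph{expensive} if it has at least $N^2/B$ open blocks. An expensive query is stored if it lists at most $N^2/(BR)$ pairs. Storing it takes time $O(N^2)$.

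Each stored query covers at least $N^2/B$ new cells. So indeed $r\le B$, and consequently $|\Lambda|\le N^2/R$. A query that is not expensive therefore costs $O(N^2/R+g^2N^2/B)=O(N^2/R)$. An expensive query costs $O(N^2)$. For the stored ones this adds up to $O(BN^2)=O(N^{2.5})$. Any other expensive query lists more than $N^2/R^\kappa$ pairs, so it costs $O(R^\kappa)$ per listed pair.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AWY} A. Abboud, R. Williams and H. Yu. More applications of the polynomial method to algorithm design. In \emph{Proc. SODA}, 2015.
\bibitem{AV} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures and Algorithms} 3, 1992.
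\bibitem{Apt} K. R. Apt. The role of commutativity in constraint propagation algorithms. \emph{ACM Transactions on Programming Languages and Systems} 22, 2000. arXiv:cs/0012010.
\bibitem{Ber} C. Berkholz. The propagation depth of local consistency. In \emph{Proc. CP}, 2014. arXiv:1406.4679.
\bibitem{Bes} C. Bessi\`ere. Arc-consistency and arc-consistency again. \emph{Artificial Intelligence} 65, 1994.
\bibitem{BD} C. Bessi\`ere and R. Debruyne. Optimal and suboptimal singleton arc consistency algorithms. In \emph{Proc. IJCAI}, 2005.
\bibitem{BRYZ} C. Bessi\`ere, J.-C. R\'egin, R. H. C. Yap and Y. Zhang. An optimal coarse-grained arc consistency algorithm. \emph{Artificial Intelligence} 165, 2005.
\bibitem{CW} T. M. Chan and R. Williams. Deterministic APSP, orthogonal vectors, and more: quickly derandomizing Razborov--Smolensky. In \emph{Proc. SODA}, 2016.
\bibitem{CJ} A. Chmeiss and P. J\'egou. Path-consistency: when space misses time. In \emph{Proc. AAAI}, 1996.
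\bibitem{Cop} D. Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM Journal on Computing} 11, 1982.
\bibitem{ES} S. Even and Y. Shiloach. An on-line edge-deletion problem. \emph{Journal of the ACM} 28, 1981.
\bibitem{Gen} I. P. Gent. Optimal implementation of watched literals and more general techniques. \emph{Journal of Artificial Intelligence Research} 48, 2013.
\bibitem{HL} C.-C. Han and C.-H. Lee. Comments on Mohr and Henderson's path consistency algorithm. \emph{Artificial Intelligence} 36, 1988.
\bibitem{HKNS} M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In \emph{Proc. STOC}, 2015. arXiv:1511.06773.
\bibitem{HP} B. Hu and A. Polak. Non-Boolean OMv: one more reason to believe lower bounds for dynamic problems. arXiv:2409.15970, 2024.
\bibitem{LW} K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. In \emph{Proc. SODA}, 2017. arXiv:1605.01695.
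\bibitem{Liu} Y. P. Liu. On approximate fully-dynamic matching and online matrix-vector multiplication. arXiv:2403.02582, 2024.
\bibitem{Mac} A. K. Mackworth. Consistency in networks of relations. \emph{Artificial Intelligence} 8, 1977.
\bibitem{MF} A. K. Mackworth and E. C. Freuder. The complexity of some polynomial network consistency algorithms for constraint satisfaction problems. \emph{Artificial Intelligence} 25, 1985.
\bibitem{MH} R. Mohr and T. C. Henderson. Arc and path consistency revisited. \emph{Artificial Intelligence} 28, 1986.
\bibitem{Mon} U. Montanari. Networks of constraints: fundamental properties and applications to picture processing. \emph{Information Sciences} 7, 1974.
\bibitem{Str} V. Strassen. Gaussian elimination is not optimal. \emph{Numerische Mathematik} 13, 1969.
\bibitem{Wil} R. Williams. Faster all-pairs shortest paths via circuit complexity. \emph{SIAM Journal on Computing} 47, 2018.
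\end{thebibliography}

\end{document}
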